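\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Learning to Reach a Quorum with Bounded Rationality: Optimal Networks and a Critical Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how to connect agents who play a binary stag hunt game with their neighbors and follow Log-Linear Learning. The agents share a finite rationality, and one action is strictly risk dominant. At a fixed average degree, unanimity is exponentially unlikely on every network. We therefore maximize the fraction of agents who play the risk-dominant action in the long run, and the probability that this fraction reaches a quorum. Let $\rho_K$ be its value on the infinite $K$-regular tree, and let the critical degree $K^\star$ maximize $(\rho_K-1/2)/K$. Suppose that $K$ is an integer with $K\ge\max\{K^\star,20\}$, or with $K\ge3$ and $\rho_K\ge0.99$. We prove that no network of any size with average degree at most $K$ has an expected fraction above $\rho_K$, and we bound the probability of every higher quorum with the best possible exponent. A sequence of networks attains these bounds if and only if it converges locally to the $K$-regular tree. For every integer $K\ge3$ and every target fraction in $[0.99,1)$, this gives the exact minimum rationality over all networks. For $K\le K^\star-1$, spreading links evenly is no longer optimal: some quorums are exponentially unlikely on every $K$-regular network, yet are reached with high probability when the links are concentrated on part of the population.
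\end{abstract}

\section{Introduction}

Many collective tasks succeed once enough agents take part. A team of robots can move a load although a few members pull the wrong way, and a standard can prevail without being universal. The designer of such a system cannot make the agents infallible, but can often decide who interacts with whom, subject to a budget on the number of links.

Wang, Akyol and Vasconcelos \cite{WAV} posed this design problem for agents who play a stag hunt game and revise their actions by Log-Linear Learning (LLL) with a finite rationality $\beta$. They concluded that links can substitute for rationality, and that links should be spread evenly. Their criterion is the stationary probability that all $N$ agents play the risk-dominant action. When $\beta$ and the average degree $K$ are fixed, this probability is exponentially small in $N$ on every network. Indeed, half of the agents have at most $2K$ neighbors, and each of them errs with a probability bounded away from zero whatever the others do.

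What a large system does achieve is a level of \emph{adoption}: the fraction of agents who play the risk-dominant action. In this paper, we optimize adoption and the probability that it reaches a quorum. The competition is over all graphs, including those with hubs, dense communities or isolated agents. We find that the principle of \cite{WAV} has a threshold. Above a critical degree, and provided that $K\ge20$, one family of regular networks is asymptotically optimal for all quorums at once. One unit or more below that degree, the designer obtains higher adoption by leaving some agents out.

\subsection{Related Literature}

\subsubsection{Log-Linear Learning and Network Design}
LLL is due to Blume \cite{Blume}; see also \cite{MS}. In \cite{WAV}, regular graphs are shown to maximize the probability of unanimity for small $\beta$, and a Gaussian approximation is used to argue the same for large $N$. Adoption is the objective of Wang, Phi and Vasconcelos \cite{WPV}, who study locally optimal designs for two types of agents in a deterministic graphon model. We treat identical agents and obtain global bounds for the stochastic dynamics on finite graphs.

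\subsubsection{Bounds for the Ising Model}
The stationary law of LLL is a ferromagnetic Ising model. Dembo and Montanari \cite{DM} solved this model on locally tree-like graphs, and Ruozzi \cite{Ruozzi} showed that the Bethe approximation bounds its partition function from below. The optimal exponent for unanimity can be deduced from these two results. Other quorums involve a ratio of two partition functions, which lower bounds alone do not control. That the Bethe approximation bounds the magnetization from above goes back to Krinsky \cite{Krinsky}; see \cite{SKZ} for related bounds. These results concern a given graph. Our main step is to maximize the Bethe magnetization over all graphs with a given number of edges.

\subsubsection{Extremal Problems on Sparse Graphs}
The closest precedent for our threshold is due to Britton and Trapman \cite{BT}. Within two families of random graphs with a given mean degree, they showed that the giant component is largest when some vertices may be left isolated and the rest are as homogeneous as possible. Their problem concerns percolation, and only the degree or weight distribution is chosen. The idea of bounding a marginal by local inequalities and then integrating in the field is the occupancy method of \cite{DJPR}.

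\subsection{Our Contributions}

We assume a common rationality $\beta\in(0,\infty)$ and a task difficulty $\theta\ne1/2$. The tree adoption level $\rho_K$ and the critical degree $K^\star$ solve explicit scalar equations. We call $K$ \emph{admissible} if $K\ge\max\{K^\star,20\}$, or if $K\ge3$ and $\rho_K\ge0.99$.

\begin{itemize}
\item For admissible integers $K$, every graph with average degree at most $K$ has expected adoption at most $\rho_K$. It reaches a quorum $\rho>\rho_K$ with probability at most $e^{-NI_K(\rho)}$, for an explicit $I_K$. Both bounds hold for every $N$ (Theorem~\ref{thm:optimal}).

\item The level $\rho_K$ and the exponent $I_K(\rho)$ are attained asymptotically by exactly those networks that converge locally to the $K$-regular tree, such as random regular graphs (Theorem~\ref{thm:optimal}).

\item For every integer $K\ge3$ and every $\delta\in(0,0.01]$, we determine the infimum of the rationalities at which some network has expected adoption at least $1-\delta$ (Corollary~\ref{cor:beta}).

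\item For $K\le K^\star-1$, a regular core with isolated agents has higher adoption than every $K$-regular network when $N$ is large. If $K^\star\ge20$, such a design obtains more than $20/21$ of the largest possible gain over random play (Theorem~\ref{thm:core}).
\end{itemize}

\subsection{Notation}

A graph $\mathcal G=([N],\mathcal E)$ is simple and undirected, and need not be connected. Agent $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $\bar d\eqdef2|\mathcal E|/N$. Sums over $\mathcal E$ count each edge once. We write $y_+=\max\{y,0\}$. Logarithms are natural.

\subsection{Organization}

Section~\ref{sec:setup} states the problem. Section~\ref{sec:regular} treats regular graphs and defines the critical degree. Section~\ref{sec:irregular} proves the main inequality for arbitrary graphs, and Section~\ref{sec:design} applies it to network design. Section~\ref{sec:conclusions} lists the cases left open. The appendices contain two deferred proofs.

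\section{Problem Setup}\label{sec:setup}

\subsection{The game and the learning rule}

Fix $\theta\in(0,1)\setminus\{1/2\}$ and $\beta>0$. As in \cite{WAV}, agent $i$ chooses $a_i\in\{0,1\}$ and receives
\begin{equation}
U_i(a)=a_i\sum_{j\in\mathcal N_i}(a_j-\theta).
\end{equation}
Under LLL, a uniformly chosen agent revises at each step and selects each action with probability proportional to $e^{\beta U_i}$. The stationary law is proportional to $e^{\beta\Phi(a)}$, where $\Phi(a)=\sum_{ij\in\mathcal E}(a_ia_j-\theta a_i-\theta a_j)$ \cite{Blume,WAV}. We denote it by $\Prob$.

The risk-dominant action is $1$ if $\theta<1/2$ and $0$ otherwise. The \emph{adoption} $R$ is the fraction of agents who play it. Subject to $\bar d\le K$, the designer wishes to maximize $\E R$, or $\Prob(R\ge\rho)$ for a quorum $\rho$. The objective of \cite{WAV} is the case $\rho=1$.

\subsection{Ising reparameterization}

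Let $S_i=1$ if agent $i$ plays the risk-dominant action, and $S_i=-1$ otherwise. Then $\bar S\eqdef N^{-1}\sum_iS_i=2R-1$. Set
\begin{equation}
J\eqdef\beta/4,\qquad h\eqdef\beta|1-2\theta|/4.
\end{equation}
For $\lambda\ge0$, let $H_i\eqdef\lambda+hd_i$ and
\begin{equation}
\Prob_\lambda(S=s)\propto\exp\Big(J\sum_{ij\in\mathcal E}s_is_j+\sum_iH_is_i\Big).
\end{equation}
Expanding $\Phi$ shows that $\Prob_0=\Prob$. The auxiliary field $\lambda$ gives access to quorum probabilities through
\begin{equation}\label{eq:mgf}
\frac1N\log\E e^{\lambda N\bar S}=\int_0^\lambda\E_u\bar S\,du.
\end{equation}

We use \emph{Griffiths' inequalities} \cite[Ch.~3]{FV} in the following form. If all couplings and fields are nonnegative, then the mean of each spin is nonnegative, and is nondecreasing in every coupling and every field. In particular, $\E_\lambda S_i\ge\tanh\lambda$.

\section{Regular Graphs and the Critical Degree}\label{sec:regular}

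\subsection{The Bethe bound}

Let $g(z)\eqdef\artanh(\tanh J\tanh z)$. On $[0,\infty)$, this function is concave, with $0\le g<J$ and $0<g'\le\tanh J$. On any graph, attach a message $z_{ij}\ge0$ to each directed edge so that
\begin{equation}\label{eq:bp}
z_{ij}=H_i+\sum_{k\in\mathcal N_i\setminus\{j\}}g(z_{ki}).
\end{equation}
A solution exists, because the iterates from zero increase and are bounded. Define
\begin{equation}\label{eq:field}
x_i\eqdef\lambda+\sum_{j\in\mathcal N_i}\big(h+g(z_{ji})\big).
\end{equation}
Thus $x_i=z_{ij}+g(z_{ji})$ for every $j\in\mathcal N_i$.

\begin{lemma}\label{lem:bethe}
For every graph, every $\lambda\ge0$ and every nonnegative solution of \eqref{eq:bp}:
\begin{enumerate}[(a)]
\item $\E_\lambda S_i\le\tanh x_i$ for all $i$.
\item If $i$ lies on a cycle of length $L$ whose agents have degree at most $K$, then $\E_\lambda S_i\le\tanh x_i-\eta$, where $\eta>0$ depends only on $L,K,J,h,\lambda$.
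\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is the bound of \cite{Krinsky}, stated for a general graph. Appendix~\ref{app:bethe} proves both parts.
\end{IEEEproof}

\subsection{Regular graphs}

For $x\ge0$, define
\begin{equation}\label{eq:w}
w(x)\eqdef\tfrac12\big[x-\arsinh(e^{-2J}\sinh x)\big],
\end{equation}
and let $q\eqdef h+w$ and $\omega\eqdef w'$. By \eqref{eq:gw} below, $q(x)$ is the contribution to \eqref{eq:field} of an edge whose endpoints both have field $x$.

\begin{lemma}\label{lem:w}
For $z\ge0$, $x>0$ and $m=\tanh x$,
\begin{align}
g(z)&=w(z+g(z)),\label{eq:gw}\\
1-2\omega&=\tanh(x-2w)/m,\label{eq:om1}\\
(1-2\omega)^{-2}&=1+(e^{4J}-1)\sech^2x,\label{eq:om2}\\
\omega'&=-2m\omega(1-\omega)(1-2\omega),\label{eq:om3}\\
\omega/w&\le(1-m^2)/m+2m\omega.\label{eq:om4}
\end{align}
In particular, $w$ is strictly increasing and strictly concave, $0<\omega<1/2$, and $x\omega\le w<J$.
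\end{lemma}

\begin{IEEEproof}
The equation $\tanh u=\tanh J\tanh(x-u)$ is equivalent to $\sinh(x-2u)=e^{-2J}\sinh x$. This gives \eqref{eq:gw}. Differentiating the latter equation with $u=w(x)$ gives \eqref{eq:om1} and \eqref{eq:om2}, and differentiating \eqref{eq:om2} gives \eqref{eq:om3}. By the subtraction formula for $\tanh$, \eqref{eq:om1} reads $2\omega/\tanh2w=(1-m^2)/m+2m\omega$. Since $\tanh2w\le2w$, \eqref{eq:om4} follows.
\end{IEEEproof}

For real $K>0$, the function $x-Kq(x)$ is convex, negative at zero and unbounded above. Hence
\begin{equation}\label{eq:tree}
x=\lambda+Kq(x)
\end{equation}
has a unique positive solution $x_K(\lambda)$, which increases continuously with $K$ and $\lambda$. Let $m_K(\lambda)\eqdef\tanh x_K(\lambda)$. We omit the argument when $\lambda=0$, and set
\begin{equation}
\rho_K\eqdef(1+m_K)/2.
\end{equation}
For $\rho\in(\rho_K,1]$, let $\lambda_\rho$ solve $m_K(\lambda_\rho)=2\rho-1$, with $\lambda_1=\infty$. Define
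\begin{align}
I_K(\rho)&\eqdef\int_0^{\lambda_\rho}\big(2\rho-1-m_K(\lambda)\big)\,d\lambda\nonumber\\
&=\int_{x_K}^{\artanh(2\rho-1)}\frac{x-Kq(x)}{\cosh^2x}\,dx>0.
\end{align}
On any graph, \eqref{eq:mgf} and Markov's inequality give
\begin{multline}\label{eq:chernoff}
\frac1N\log\Prob(R\ge\rho)\le-I_K(\rho)\\
-\int_0^{\lambda_\rho}\big(m_K(\lambda)-\E_\lambda\bar S\big)\,d\lambda.
\end{multline}
For $\rho=1$ this is an equality, since $\E e^{\lambda N(\bar S-1)}\to\Prob(R=1)$ as $\lambda\to\infty$. The integrand is at most $1-\tanh\lambda$ in absolute value.

\begin{definition}
A sequence of graphs with $N\to\infty$ is \emph{$K$-tree-like} if, for every $r$, the ball of radius $r$ around all but $o(N)$ agents is isomorphic to that of the infinite $K$-regular tree.
\end{definition}

For $K\ge3$, random $K$-regular graphs are connected with high probability and have few short cycles, so they provide such sequences \cite{Wormald}. For $K=1,2$, matchings and cycles do.

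\begin{proposition}\label{prop:regular}
Let $K\ge1$ be an integer and $\rho\in(\rho_K,1]$.
\begin{enumerate}[(a)]
\item Every $K$-regular graph has $\E R\le\rho_K$ and $\Prob(R\ge\rho)\le e^{-NI_K(\rho)}$.
\item Along a $K$-tree-like sequence, $R\to\rho_K$ in probability and $N^{-1}\log\Prob(R\ge\rho)\to-I_K(\rho)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The map $z\mapsto\lambda+Kh+(K-1)g(z)$ is nondecreasing, concave, bounded and positive at zero. It has a unique fixed point $z\ge0$, which attracts all of $[0,\infty]$. By \eqref{eq:gw}, $z+g(z)$ solves \eqref{eq:tree}. On a $K$-regular graph, the constant messages $z$ solve \eqref{eq:bp}. Lemma~\ref{lem:bethe} gives $\E_\lambda\bar S\le m_K(\lambda)$, and (a) follows from \eqref{eq:chernoff}.

For (b) we follow \cite{DM}. Suppose that the ball of radius $r+1$ around $i$ is that of the tree. By Griffiths' inequalities, $\E_\lambda S_i$ lies between its values on the tree of depth $r$ with leaf fields $0$ and $\infty$. Both are computed by iterating the map above, so both tend to $m_K(\lambda)$. Thus $\E_\lambda\bar S\to m_K(\lambda)$ for every $\lambda\ge0$.

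It follows that $N^{-1}\log\E_\lambda e^{uN\bar S}\to\int_\lambda^{\lambda+u}m_K$ for $u>0$. Taking $u$ small shows that $\Prob_\lambda(\bar S\ge m_K(\lambda)+\varepsilon)\to0$ for each $\varepsilon>0$. Since $\bar S$ is bounded and its mean converges, $\bar S\to m_K(\lambda)$ in $\Prob_\lambda$-probability.

The upper bound on the exponent, and the whole case $\rho=1$, follow from \eqref{eq:chernoff} by dominated convergence. For $\rho<1$, choose $\lambda$ with $m_K(\lambda)=2\rho-1+\varepsilon$. The event $0\le\bar S-(2\rho-1)\le2\varepsilon$ has $\Prob_\lambda$-probability tending to one, so
\[
\Prob(R\ge\rho)\ge(1-o(1))\,e^{-\lambda N(2\rho-1+2\varepsilon)}\,\E e^{\lambda N\bar S}.
\]
Use \eqref{eq:mgf}, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{The critical degree}

The ratio $m_K/K$ measures the gain over random play per link.

\begin{proposition}\label{prop:critical}
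There is a $K^\star=K^\star(\beta,\theta)>0$ such that $m_K/K$ strictly increases on $(0,K^\star]$ and strictly decreases on $[K^\star,\infty)$. Moreover, $K\ge K^\star$ if and only if
\begin{equation}\label{eq:critical}
\frac{\omega(x)}{q(x)}\le\frac1x-\frac2{\sinh2x}\quad\text{at }x=x_K,
\end{equation}
with equality exactly at $K=K^\star$.
\end{proposition}

\begin{IEEEproof}
At $x=x_K$ we have $m_K/K=q(x)\tanh(x)/x$. Its logarithmic derivative in $x$ is the left side of \eqref{eq:critical} minus the right side. Inequality \eqref{eq:critical} can be rearranged as
\[
\frac{\sinh2x-2x}{2x^2}\cdot(q-x\omega)\cdot\frac1\omega\ge1.
\]
The three factors are positive and strictly increasing, and their product ranges from $0$ to $\infty$.
\end{IEEEproof}

As $\beta\to0$, we have $4q(x)/\beta\to|1-2\theta|+\tanh x$, so $\beta K^\star$ tends to a positive constant. For $\theta=0.3$ and small $\beta$, one finds $K^\star\approx3.2/\beta$ and $\rho_{K^\star}\approx0.86$.

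\begin{definition}\label{def:adm}
A real number $K$ is \emph{admissible} if either $K\ge\max\{K^\star,20\}$, or $K\ge3$ and $\rho_K\ge0.99$.
\end{definition}

Any number above an admissible one is admissible. Since $\rho_K\ge0.99$ means $x_K\ge\frac12\log99>2.29$, the next lemma shows that every admissible $K$ satisfies \eqref{eq:critical}.

\begin{lemma}\label{lem:high}
If $K\ge3$ and $x_K\ge2.29$, then $K\omega(x_K)\le0.516$ and $K>K^\star$.
\end{lemma}

\begin{IEEEproof}
At $x=x_K$ we have $K\le x/w$, and hence $w\le x/3$. By \eqref{eq:om1},
\[
K\omega\le\frac{x\omega}{w}=\frac{\sinh2w}{2w}\cdot\frac{x}{\sinh x\cosh(x-2w)}.
\]
For fixed $x$, the right side increases in $w\in(0,x/3]$. At $w=x/3$ it equals $3/(1+2\cosh(2x/3))<0.516$. Also $2x/\sinh2x<0.1$. Multiplying \eqref{eq:critical} by $x$ shows that it holds strictly.
\end{IEEEproof}

\section{Irregular Graphs}\label{sec:irregular}

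On an irregular graph, the fields $x_i$ can be arbitrarily uneven. We divide each agent's gain over a baseline among its edges, in proportion to their contributions to \eqref{eq:field}. We then show that no edge collects more from its two endpoints than an edge of the regular tree does.

\subsection{Dividing the gain among edges}

Fix $x_0>0$ such that $x_0/q(x_0)$ is admissible. Write $m_0=\tanh x_0$, $q_0=q(x_0)$ and $r_0=\omega(x_0)/q_0$. For $0\le\lambda<x_0$, let $B=1/(x_0-\lambda)$. By \eqref{eq:critical}, $B>r_0$. Define the baseline
\begin{equation}
c_\lambda\eqdef m_0-\frac{1-m_0^2}{B-r_0}<m_0
\end{equation}
and, for $x>\lambda$, the weight
\begin{equation}\label{eq:P}
P_\lambda(x)\eqdef\frac{(\tanh x-c_\lambda)_+}{m_0-c_\lambda}\cdot\frac{x_0-\lambda}{x-\lambda}.
\end{equation}
Set $P\eqdef P_0$, $Q\eqdef q/q_0$ and $F\eqdef P^2+Q^2$. The baseline is chosen so that
\begin{equation}\label{eq:tangent}
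P(x_0)=Q(x_0)=1,\quad -P'(x_0)=Q'(x_0)=r_0.
\end{equation}

\begin{lemma}\label{lem:lambda}
We have $c_\lambda\ge\tanh\lambda$, and $P_\lambda(x)\le P(x)$ for all $x>\lambda$. If $x_0=x_{K^\star}$, then $c_0=0$.
\end{lemma}

\begin{IEEEproof}
For $x\ge0$ with $x\ne x_0$, put $\xi=x-x_0$ and $\phi=(\tanh x-m_0)/(1-m_0^2)$. The addition formula gives $1/\phi=m_0+\coth\xi$. The function $\coth\xi-1/\xi$ is increasing on $\mathbb R$, and $\xi\ge-x_0$. Therefore, by \eqref{eq:critical},
\begin{equation}\label{eq:phi}
\frac1\phi-\frac1\xi\ge\frac1{x_0}-\frac2{\sinh2x_0}\ge r_0.
\end{equation}
At $x=\lambda$ we have $1/\xi=-B$ and $\phi<0$. Then \eqref{eq:phi} gives $1+(B-r_0)\phi\le0$, which is $\tanh\lambda\le c_\lambda$.

For $x>\lambda$, $P_\lambda(x)$ is the positive part of
\[
\frac{1+(B-r_0)\phi}{1+B\xi}.
\]
The derivative of this fraction in $B$ has the sign of $\phi-\xi+r_0\phi\xi$. This is nonpositive by \eqref{eq:phi}, since $\phi\xi>0$. Decreasing $B$ to $1/x_0$ keeps the denominator positive, so $P_\lambda(x)\le P(x)$. The last claim follows from equality in \eqref{eq:critical}.
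\end{IEEEproof}

The numerical conditions in Definition~\ref{def:adm} are needed for the following lemma.

\begin{lemma}\label{lem:shape}
\begin{enumerate}[(a)]
\item $P/\omega$ is nondecreasing on $(0,\infty)$.
\item $F$ strictly increases on $(0,x_0]$ and strictly decreases on $[x_0,\infty)$. In particular, $F\le F(x_0)=2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:shape}.
\end{IEEEproof}

\begin{lemma}\label{lem:edge}
Let $z,z'>0$, $x=z+g(z')$ and $x'=z'+g(z)$. Then
\begin{equation}\label{eq:edge}
P(x)\frac{h+g(z')}{q_0}+P(x')\frac{h+g(z)}{q_0}\le\frac{F(x)+F(x')}2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By symmetry, assume $z\le z'$. Then $\Delta\eqdef g(z')-g(z)\ge0$, and $x\le x'$ because $g$ has slope less than one. By \eqref{eq:gw} and the concavity of $w$,
\begin{align*}
g(z')&=w(x'+\Delta)\le w(x')+\Delta\,\omega(x'),\\
g(z)&=w(x-\Delta)\le w(x)-\Delta\,\omega(x).
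\end{align*}
The left side of \eqref{eq:edge} is therefore at most
\begin{multline*}
P(x)Q(x')+P(x')Q(x)\\
+\frac{\Delta}{q_0}\big[P(x)\omega(x')-P(x')\omega(x)\big].
\end{multline*}
The bracket is nonpositive by Lemma~\ref{lem:shape}(a). Apply $uv\le(u^2+v^2)/2$ to each of the first two products.
\end{IEEEproof}

\subsection{The main inequality}

\begin{theorem}\label{thm:main}
Let $K$ be an admissible real number, $\lambda\ge0$ and $x_0=x_K(\lambda)$. Every graph satisfies
\begin{equation}\label{eq:main}
\E_\lambda\bar S\le c_\lambda+\big(m_K(\lambda)-c_\lambda\big)\frac{\bar d}{K}.
\end{equation}
In particular, $\E_\lambda\bar S\le m_K(\lambda)$ whenever $\bar d\le K$.
\end{theorem}

\begin{IEEEproof}
We have $x_0-\lambda=Kq_0$. Thus $x_0/q_0\ge K$ is admissible, and the preceding lemmas apply with $m_0=m_K(\lambda)$. Take a nonnegative solution of \eqref{eq:bp}; its messages are at least $h$. If $d_i\ge1$, then $x_i>\lambda$, and \eqref{eq:field}, \eqref{eq:P} and Lemma~\ref{lem:lambda} give
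\[
\tanh x_i\le c_\lambda+\frac{m_0-c_\lambda}{K}\sum_{j\in\mathcal N_i}P(x_i)\frac{h+g(z_{ji})}{q_0}.
\]
This also holds if $d_i=0$, because $\tanh\lambda\le c_\lambda$. Sum over $i$, pair the two terms belonging to each edge, and apply Lemmas~\ref{lem:bethe} and~\ref{lem:edge}:
\begin{align}
\E_\lambda\bar S&\le\frac1N\sum_i\tanh x_i\nonumber\\
&\le c_\lambda+\frac{m_0-c_\lambda}{2KN}\sum_{ij\in\mathcal E}\big(F(x_i)+F(x_j)\big).\label{eq:chain}
\end{align}
Since $F\le2$, the last sum is at most $2\bar dN$.
\end{IEEEproof}

\section{Optimal Network Design}\label{sec:design}

\subsection{One design for all quorums}

\begin{theorem}\label{thm:optimal}
Let $K$ be an integer with $K\ge\max\{K^\star,20\}$, or with $K\ge3$ and $\rho_K\ge0.99$. For every $N$, every graph with $\bar d\le K$ and every $\rho\in(\rho_K,1]$,
\begin{equation}\label{eq:bounds}
\E R\le\rho_K,\qquad\Prob(R\ge\rho)\le e^{-NI_K(\rho)}.
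\end{equation}
For a sequence of such graphs with $N\to\infty$, the following are equivalent:
\begin{enumerate}[(i)]
\item the sequence is $K$-tree-like;
\item $\E R\to\rho_K$;
\item $N^{-1}\log\Prob(R\ge\rho)\to-I_K(\rho)$ for some $\rho\in(\rho_K,1]$.
\end{enumerate}
In that case, (iii) holds for all $\rho\in(\rho_K,1]$, and $\Prob(R\ge\rho)\to1$ for all $\rho<\rho_K$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:main} and \eqref{eq:chernoff} give \eqref{eq:bounds}. Proposition~\ref{prop:regular}(b) gives all the stated consequences of (i).

We claim that (i) holds if $\E_\lambda\bar S\to m_K(\lambda)$ for a single $\lambda\ge0$. This covers (ii). Under (iii), the nonnegative integrand in \eqref{eq:chernoff} tends to zero in $L^1(0,\lambda_\rho)$. Every subsequence then has a further subsequence along which the claim applies, so (i) follows again.

To prove the claim, let $x_0=x_K(\lambda)$. Both steps of \eqref{eq:chain} must be asymptotically tight:
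\begin{gather}
\sum_i(\tanh x_i-\E_\lambda S_i)=o(N),\label{eq:tight1}\\
\sum_{ij\in\mathcal E}\big(F(x_i)+F(x_j)\big)=2KN-o(N).\label{eq:tight2}
\end{gather}
Fix a small $\varepsilon>0$, and call an edge \emph{good} if the fields of both endpoints are within $\varepsilon$ of $x_0$. There are at most $KN/2$ edges. By \eqref{eq:tight2} and Lemma~\ref{lem:shape}(b), $KN/2-o(N)$ of them are good.

Let $z+g(z)=x_0$. Since $x_i=z_{ij}+g(z_{ji})$ and $g'\le\tanh J$, both messages on a good edge are within $\varepsilon/(1-\tanh J)$ of $z$. Hence a good edge at $i$ contributes $q_0+O(\varepsilon)$ to the sum in \eqref{eq:field}, and that sum is $Kq_0+O(\varepsilon)$. Every edge contributes at least $h$. For small $\varepsilon$, an agent therefore has at most $K$ good edges, and an agent with $K$ good edges has no others.

By counting, all but $o(N)$ agents have degree $K$, and only $o(N)$ edges meet the remaining agents. For each $r$, it follows that all but $o(N)$ balls of radius $r$ contain only agents of degree $K$. By \eqref{eq:tight1} and Lemma~\ref{lem:bethe}, only $o(N)$ agents lie on a cycle of length at most $2r+1$ made of such agents. Each of them belongs to a bounded number of those balls. This proves (i).
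\end{IEEEproof}

\begin{remark}
The optimal networks do not depend on the quorum, or on $\beta$ and $\theta$ as long as $K$ is admissible. Regularity alone is not enough: a regular network in which a positive fraction of agents lie on cycles of bounded length loses a positive fraction of adopters.
\end{remark}

\subsection{Minimum rationality over all networks}

Let $\beta_K^{\min}(\delta)$ be the infimum of the $\beta$ for which some graph, of any size, has $\bar d\le K$ and $\E R\ge1-\delta$.

\begin{corollary}\label{cor:beta}
Let $K\ge3$ be an integer, $0<\delta\le0.01$, and $x=\frac12\log\frac{1-\delta}{\delta}$. Then $\beta_K^{\min}(\delta)$ is the unique positive root of
\begin{equation}\label{eq:betamin}
e^{\beta/2}\sinh\Big(\big(1-\tfrac2K\big)x+\beta\big|\tfrac12-\theta\big|\Big)=\sinh x.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The left side increases without bound and is below $\sinh x$ at $\beta=0$, so there is a unique root $\beta_0$. By \eqref{eq:w}, equation \eqref{eq:betamin} says that $x=Kq(x)$, that is, $\rho_K=1-\delta$. Thus $K$ is admissible at $\beta_0$, and there every graph with $\bar d\le K$ has $\E R\le1-\delta$.

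On a graph with an edge, $\E R$ strictly increases with $\beta$, by Griffiths' inequalities and because $\E S_i$ strictly increases with $H_i$. Without edges, $\E R=1/2$. Hence no $\beta<\beta_0$ suffices. For $\beta>\beta_0$ we have $\rho_K>1-\delta$, since $q$ increases with $\beta$, and Proposition~\ref{prop:regular}(b) applies.
\end{IEEEproof}

For example, with $\theta=0.3$ and six neighbors on average, the threshold for $99\%$ adoption is $\beta\approx1.12$.

\subsection{Budgets below the critical degree}

For an integer $D\ge K$, a \emph{$D$-core network} consists of a $D$-regular, $D$-tree-like graph on $2\lfloor NK/(2D)\rfloor$ agents, with all other agents isolated. It has $\bar d\le K$. Isolated agents play independently and uniformly, so Proposition~\ref{prop:regular}(b) gives
\begin{equation}\label{eq:core}
R\to\frac12+\frac K2\cdot\frac{m_D}{D}\quad\text{in probability}.
\end{equation}

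\begin{theorem}\label{thm:core}
\begin{enumerate}[(a)]
\item Let $K$ be an integer with $1\le K\le K^\star-1$. There is a quorum $\rho>\rho_K$ that $(K+1)$-core networks reach with probability tending to one, while every $K$-regular graph reaches it with probability at most $e^{-NI_K(\rho)}$.
\item Suppose that $K^\star\ge20$ and $0<K\le K^\star$. Every graph with $\bar d\le K$ satisfies
\begin{equation}\label{eq:linear}
\E R-\frac12\le\frac K2\cdot\frac{m_{K^\star}}{K^\star}.
\end{equation}
As $N\to\infty$, $\lceil K^\star\rceil$-core networks attain at least a fraction $K^\star/\lceil K^\star\rceil>20/21$ of the right side. They are asymptotically optimal if $K^\star$ is an integer.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In (a), Proposition~\ref{prop:critical} gives $m_{K+1}/(K+1)>m_K/K$. Choose $\rho$ strictly between $\rho_K$ and the limit in \eqref{eq:core}, and apply Proposition~\ref{prop:regular}(a).

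In (b), $K^\star$ is admissible. Theorem~\ref{thm:main} at $K^\star$ with $\lambda=0$ gives \eqref{eq:linear}, because $c_0=0$ by Lemma~\ref{lem:lambda}. The rest follows from \eqref{eq:core} and $m_{\lceil K^\star\rceil}\ge m_{K^\star}$.
\end{IEEEproof}

When $K^\star\ge20$, Theorems~\ref{thm:optimal} and~\ref{thm:core} decide whether regular networks asymptotically maximize adoption for every integer $K$, except possibly one in $(K^\star-1,K^\star)$.

\begin{remark}[Connected networks]
Let $2<K<D$. Shrink a connected core to a fraction $(K-2)/(D-2)$ of the agents, and attach every other agent to it by one link. By Griffiths' inequalities, $\liminf\E\bar S\ge m_D(K-2)/(D-2)$. With $D=\lceil K^\star\rceil$, this eventually exceeds $m_K$ as $\beta\to0$ and $K/K^\star$ tends to a limit in $(0,1)$. Requiring connectivity therefore does not rescue regular networks.
\end{remark}

\begin{remark}[Small degrees]
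The condition $K\ge K^\star$ alone is not sufficient. Take $K=2$, let $\beta\to\infty$, and choose $\theta$ so that $h=e^{-0.3\beta}$. Then $\sinh x_K=e^{\beta/2}\sinh2h\sim2e^{0.2\beta}$. By \eqref{eq:om1}, $1-2\omega(x_K)\ge\tanh2h$, which is eventually larger than $2x_K/\sinh2x_K$. Thus $K>K^\star$, and $1-m_K\sim e^{-0.4\beta}/8$. Large stars have $\bar d<2$ and do better, since their $\E\bar S$ tends to $\tanh(J+h)\ge1-2e^{-\beta/2}$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

For admissible integer budgets, we determined the largest adoption that any network can sustain under LLL, the best exponent for every higher quorum, and all networks that attain them. Links should be spread evenly and short cycles avoided. For budgets at most $K^\star-1$, higher adoption is obtained by concentrating the links on a core.

Several cases remain open. We have not settled $K^\star\le K<20$ when $K<3$ or $\rho_K<0.99$, and we do not claim that the constants $20$ and $0.99$ are best possible. For non-integer admissible $K$, the bound \eqref{eq:main} holds but need not be attained. Below $K^\star$, the best exponent for a general quorum is unknown. For quorums below $\rho_K$, it would be useful to know which networks minimize the probability of failure. Finally, our results concern the stationary law and do not bound the time needed to reach it.

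\appendices

\section{Proof of Lemma~\ref{lem:bethe}}\label{app:bethe}

\subsection{A covariance inequality}

Consider an Ising model with coupling $J$, and let $H,u$ be nonnegative field vectors. We show that
\begin{equation}\label{eq:cov}
\mathrm{Cov}_{H+u}(S_j,S_k)\le\mathrm{Cov}_{H-u}(S_j,S_k),
\end{equation}
using the four-copy argument of Ellis and Monroe \cite{EM}. Take independent copies $s^1,s^2$ with fields $H+u$ and $s^3,s^4$ with fields $H-u$. At each site, apply the orthogonal map
\begin{align*}
y^1&=\tfrac12(s^1+s^2+s^3+s^4),\\
y^2&=\tfrac12(s^1+s^2-s^3-s^4),\\
y^3&=\tfrac12(s^1-s^2+s^3-s^4),\\
y^4&=\tfrac12(-s^1+s^2+s^3-s^4).
\end{align*}
The joint weight becomes
\[
\exp\Big(J\sum_{ij\in\mathcal E}y_i\cdot y_j+2\sum_i(H_iy_i^1+u_iy_i^2)\Big).
\]
The sixteen values of $y_i$ are the eight vectors $\pm2e_1,\dots,\pm2e_4$ and the eight sign vectors whose entries have product one. Every monomial has a nonnegative sum over each of these two sets. Expanding the exponential shows that every monomial in $y$ has a nonnegative mean. The mean of $y_j^3y_k^4+y_j^4y_k^3$ is the right side of \eqref{eq:cov} minus the left side, which proves \eqref{eq:cov}.

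\subsection{Part (a)}

For $V\subseteq[N]$, let $\langle\cdot\rangle_V$ be the expectation on the subgraph induced by $V$, with the original fields $H_i$. Let $\ell_i(V)=\artanh\langle S_i\rangle_V\ge0$. For $i\in V$, put
\[
\Psi(u)=\frac12\log\frac{\langle e^{u\cdot S}\rangle_{V\setminus\{i\}}}{\langle e^{-u\cdot S}\rangle_{V\setminus\{i\}}}.
\]
Then $\ell_i(V)=H_i+\Psi(J\sum_{j\in\mathcal N_i\cap V}e_j)$ and $\Psi(Je_j)=g(\ell_j(V\setminus\{i\}))$. By \eqref{eq:cov}, the mixed second derivatives of $\Psi$ are nonpositive for $u\ge0$. As $\Psi(0)=0$, we obtain
\begin{equation}\label{eq:subadd}
\ell_i(V)\le H_i+\sum_{j\in\mathcal N_i\cap V}g\big(\ell_j(V\setminus\{i\})\big).
\end{equation}
Induction on $|V|$ now gives
\begin{equation}\label{eq:induct}
\ell_i(V)\le H_i+\sum_{j\in\mathcal N_i\cap V}g(z_{ji}),
\end{equation}
because the induction hypothesis and \eqref{eq:bp} imply $\ell_j(V\setminus\{i\})\le z_{ji}$. Taking $V=[N]$ proves (a).

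\subsection{Part (b)}

Let the cycle be $i=i_0,i_1,\dots,i_{L-1}$, and let $V_k=[N]\setminus\{i_0,\dots,i_{k-1}\}$. Define $\varepsilon_0=x_i-\ell_i([N])$ and $\varepsilon_k=z_{i_ki_{k-1}}-\ell_{i_k}(V_k)$ for $1\le k<L$. The fields and outgoing messages of agents on the cycle lie in $[h,M]$, where $M=\lambda+K(h+J)$.

The neighbor $i_0$ of $i_{L-1}$ is missing from $V_{L-1}$, so \eqref{eq:induct} gives $\varepsilon_{L-1}\ge g(h)$. For $k<L-1$, \eqref{eq:subadd} gives
\[
\varepsilon_k\ge g(z_{i_{k+1}i_k})-g\big(\ell_{i_{k+1}}(V_{k+1})\big)\ge g'(M)\,\varepsilon_{k+1}.
\]
We may thus take $\eta=g(h)\,g'(M)^{L-1}\sech^2M$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

\subsection{Reduction}

Write $K=x_0/q_0$, $c=c_0\in[0,m_0)$, $m=\tanh x$ and $n=m-x(1-m^2)$. Since $n'=2xm(1-m^2)$, the function $n$ increases from $0$ to $1$. Let $x_-\ge0$ solve $n(x_-)=c$.

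The function $P$ is a positive multiple of $p_+$, where $p=(m-c)/x$ and $p'=-(n-c)/x^2$. By \eqref{eq:tangent}, $x_-<x_0$. On $(0,x_-]$, $P$ is nondecreasing, $Q$ increases and $\omega$ decreases, so both claims hold there.

On $(x_-,\infty)$ we have $m>n>c$. Define
\[
\Gamma\eqdef-\frac{pp'}{qq'}=\frac{(m-c)(n-c)}{x^3q\,\omega}.
\]
It suffices to prove the following on this interval:
\begin{enumerate}[(I)]
\item $\omega\le0.27$;
\item $\Gamma(x)-\Gamma(x_0)$ has the same sign as $x-x_0$.
\end{enumerate}
Indeed, \eqref{eq:tangent} gives $F'=2QQ'(1-\Gamma/\Gamma(x_0))$, so (II) implies (b). For (a), \eqref{eq:om3} and $c\ge0$ give
\[
\Big(\log\frac P\omega\Big)'\ge\frac{1-m^2}{m}-\frac1x+2m(1-\omega)(1-2\omega).
\]
We have $x/m=\sum_{k\ge0}m^{2k}/(2k+1)\ge(1-m^2/3)^{-1}$, so the first two terms sum to at least $-2m/3$. By (I), $(1-\omega)(1-2\omega)>1/3$. This proves (a).

\subsection{The case $x_0<2.29$}

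Here admissibility forces $K\ge20$, so $w(x_0)\le x_0/20$. Put $z=x_0-w(x_0)\ge19\,w(x_0)$. By \eqref{eq:om2} and \eqref{eq:gw},
\[
\omega\le\omega(0)\le\tanh J=\frac{\tanh w(x_0)}{\tanh z}\le\frac{1+z}{19}<0.18,
\]
where we used $z\coth z\le1+z$. This proves (I).

For (II), write $\Gamma=\Gamma_0\cdot(w/q)(1-c/m)(1-c/n)$, where
\[
\Gamma_0=A\cdot\frac mw\cdot\frac{1-m^2}{\omega},\qquad A=\frac{\sinh2x-2x}{2x^3}.
\]
The factor multiplying $\Gamma_0$ is positive and strictly increasing on $(x_-,\infty)$. It is therefore enough to show that $\Gamma_0\le\Gamma_0(x_0)$ to the left of $x_0$ and $\Gamma_0\ge\Gamma_0(x_0)$ to the right.

We have $A=\sum_{k\ge0}4^{k+1}x^{2k}/(2k+3)!$. The ratio of the coefficients of $x^{2k}$ in $A''$ and $A$ is
\[
\frac{4(2k+1)(2k+2)}{(2k+4)(2k+5)}\ge\frac25,
\]
so $A''\ge\frac25A$. Hence $Y=A'-\frac25mA$ satisfies $Y(0)=0$ and $Y'\ge-\frac25mY$. It follows that $Y\ge0$, that is, $(\log A)'\ge\frac25m$.

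By \eqref{eq:om4} and \eqref{eq:om3}, the other two factors of $\Gamma_0$ have logarithmic derivatives at least $-2m\omega$ and $-6m\omega$. Thus
\[
(\log\Gamma_0)'\ge8mf,\qquad f\eqdef\tfrac1{20}-\omega.
\]
The function $f$ is increasing, and $\int_0^{x_0}f=x_0/20-w(x_0)\ge0$. Hence $f\ge0$ on $[x_0,\infty)$, and $\int_x^{x_0}f\ge0$ for every $x\in(0,x_0)$. Since $m$ is also increasing, Chebyshev's integral inequality gives
\[
\int_x^{x_0}mf\ge\frac1{x_0-x}\int_x^{x_0}m\int_x^{x_0}f\ge0.
\]
This proves (II).

\subsection{The case $x_0\ge2.29$}

Here $K\ge3$, so Lemma~\ref{lem:high} gives $K\omega(x_0)\le0.516$ and $\omega(x_0)\le0.172$. Let $u=\sech^2x/\sech^2x_0$. Since $0.656^{-2}-1<4/3$, \eqref{eq:om2} gives
\begin{equation}\label{eq:sigma}
\sigma\eqdef1-2\omega\ge(1+4u/3)^{-1/2}.
\end{equation}
On $(x_-,\infty)$, define
\[
\zeta\eqdef1+\frac{xp'}{p}=\frac{1-m^2}{p}=\frac{2x}{\sinh2x}\cdot\frac m{m-c}.
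\]
Then $0<\zeta<1$, and both factors in the last expression are nonincreasing. By \eqref{eq:tangent}, $\zeta(x_0)=1-K\omega(x_0)\ge0.484$. For $x_-<x\le x_0$, it follows that
\[
1>\zeta(x)\ge0.484\,\frac x{x_0}\,e^{2(x_0-x)}.
\]
At $x=x_0-1/2$, the right side is at least $0.484\,(1.79/2.29)\,e>1$. Therefore $x_-\ge x_0-1/2\ge1.79$, and $u\le e$ on $(x_-,\infty)$. Now \eqref{eq:sigma} gives $\sigma>0.46$, which proves (I).

For (II), we show that $\Gamma$ strictly increases. We have $n'/(n-c)=2m\zeta/(1-\zeta)$ and $\omega/q\le1/x$. Using \eqref{eq:om3} and dropping the positive contribution of the factor $m-c$, we get
\[
(\log\Gamma)'\ge2m\Big(T-\frac2{xm}\Big),\quad
T\eqdef\frac\zeta{1-\zeta}+\frac{\sigma(1+\sigma)}2.
\]
For $x_-<x\le x_0$,
\[
T\ge\frac{0.484}{0.516}+\frac13>1.2>\frac2{1.79\tanh1.79}\ge\frac2{xm}.
\]
For $x\ge x_0$, $p$ is decreasing, so $\zeta\ge0.484\,u$. Put $v=1+4u/3\in[1,7/3]$. Then $\sigma(1+\sigma)/2\ge\sigma^{3/2}\ge v^{-3/4}$. The tangent to this convex function at $v=3/2$ gives $v^{-3/4}\ge0.737-0.369(v-3/2)$ on $[1,7/3]$. Therefore
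\begin{align*}
T&\ge0.363(v-1)+0.737-0.369(v-3/2)\\
&>0.9>\frac2{2.29\tanh2.29}\ge\frac2{xm}.
\end{align*}
This proves (II). \hfill$\blacksquare$

\end{document}
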